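# Degree Growth of Constraints in the Front-Door Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the polynomial constraints of a hidden variable model grow with the number of levels of its observable variables. We answer this question for the front-door network, which is the network with sextic constraints in (Garcia 2004). When the outcome and the hidden variable are binary, we give a minimal generating set of the ideal. It consists of explicit determinants, it is a universal Gröbner basis, and its largest degree grows linearly. The variety is then normal, and membership in it can be tested in polynomial time. If either of these two variables has three or more states, constraints of exponential degree are required, normality eventually fails, and membership is NP-hard. We also determine exactly when Garcia's conjecture on sextics holds.

## 1 INTRODUCTION

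A list of constraints is most useful when it keeps its shape as the observable variables acquire more levels. Naive Bayesian networks behave in this way. With two classes their ideals are generated by cubics (Raicu 2012), and with any fixed number of classes they are cut out in bounded degree (Draisma and Kuttler 2014). In this paper, we ask how fast the degree grows for the one network that Garcia (2004, §5.3) could not derive from Segre varieties:

$$X_4\longrightarrow X_3\longrightarrow X_2\longrightarrow X_1,\qquad X_4\longrightarrow X_1,$$

where $X_4$ is hidden. This is the *front-door network* of Pearl (1995), with outcome $X_1$. Let $X_i$ have $r_i$ levels, put $m=r_2$ and $n=r_3$, and assume $r_1,r_4\ge2$.

Garcia found that three sextics generate the ideal for $(r_1,r_2,r_3,r_4)=(2,3,3,2)$. He reported a similar result for $(2,m,n,2)$ and conjectured an extension to $(r_1,m,n,2)$. His sextics are valid constraints, but they rarely suffice. We prove that for $r_4=2$ the ideal is generated in degree at most six exactly when $m=1$, or $n\le3$, or $r_1=m=2$.

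Our main result is a dichotomy. If $r_1=r_4=2$, $m\ge2$ and $n\ge3$, the largest degree of a minimal generator is

$$D(m,n)=\min\{4m-2,\ 2m+n-1,\ 3n-3\},$$

and we write down all the generators. For every other fixed pair $(r_1,r_4)$, any set of defining equations contains one of degree at least $2^{\min(m,n)/3-O(1)}$. If only probability distributions are to be tested, the dividing line moves. Degree $D(m,n)$ is then necessary and sufficient for two hidden states, whatever $r_1$ is, while three hidden states require exponential degree.

We use several ideas from other subjects. Closures in products of projective lines were studied for linear spaces by Ardila and Boocher (2016), and we rely on a general Gröbner basis criterion of Huang and Larson (2024). Our generators are indexed by the circuits of a matroid known from scene analysis and bipartite rigidity (Whiteley 1989; Kalai, Nevo and Novik 2016). Related determinants define the hypertree divisors of Castravet and Tevelev (2013). The lower bounds use signed sums, as in Kayal (2009). Exponential solution counts for cross-ratio equations appear in (Silversmith 2024), and hardness results for matrix completion in (Peeters 1996; Bläser, Ikenmeyer, Jindal and Lysikov 2018). Here we must realize signed sums inside one fixed network and control all limit points of its parametrization.

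## 2 CONSTRAINTS IN MODEL SELECTION

A constraint lets us reject a model without estimating its hidden parameters (Geiger and Meek 1998). When the hidden state spaces are unrestricted, the equality constraints are those of the nested Markov model (Evans 2018), and the front-door network has none. Its constraints therefore test the *number* of hidden states. The rank conditions of Zjawin, Wolfe and Spekkens (2021) serve the same purpose. For our network with $r_4=2$, the equations they give are the $3\times3$ minors of the $m$ slices $(\theta_{ijk})_{i,k}$ of the observed table. We call these *the cubics*.

The distributions that force high degree in this paper are ones in which some pairs of values of $(X_2,X_3)$ never occur. They also matter for positive distributions. Near such a point, a positive distribution can satisfy a given finite list of low degree constraints as accurately as we like while staying a fixed distance from the model. We study equations only, and do not describe the inequalities that the model satisfies on the boundary of the simplex.

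## 3 ALGEBRAIC GEOMETRY OF THE FRONT-DOOR NETWORK

Write $\theta_{ijk}=P(X_1=i,X_2=j,X_3=k)$. We call $(j,k)$ a *cell*, lying in row $j$ and column $k$. The coordinates of this cell are

$$s_{jk}=\sum_i\theta_{ijk},\qquad y_{jk}=(\theta_{1jk},\dots,\theta_{r_1-1,jk}).$$

The factorization of the network reads

$$y_{jk}=s_{jk}(a_j+b_jt_k).\tag{1}$$

Here $t_k$ lists $P(X_4=l\mid X_3=k)$ for $l<r_4$. With $p_{ijl}=P(X_1=i\mid X_2=j,X_4=l)$, the vector $a_j$ has entries $p_{ijr_4}$, and the $(r_1-1)\times(r_4-1)$ matrix $b_j$ has entries $p_{ijl}-p_{ijr_4}$.

A table is *parametrized* if it has the form (1) with complex $s,a,b,t$. Let $V$ be the closure of the set of these tables. The Euclidean and Zariski closures agree. The prime ideal $Q_M$ of $V$ is generated by the homogeneous polynomials that vanish on the model. We work over $\mathbb C$, since taking real and imaginary parts does not increase degrees. Three facts follow from (1).

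* **(F1)** Each cell can be rescaled separately. Hence $Q_M$ is graded by the degrees in the individual cells.
* **(F2)** Apply to all cells of row $j$ a linear map $L_j:\mathbb C^{r_1}\to\mathbb C^{r_1'}$ that preserves $s$. This sends $V$ into the corresponding variety for $r_1'$.
* **(F3)** Deleting rows, columns or coordinates of $y$ sends $V$ into the smaller variety. Padding a table with zeros does not change whether it belongs to $V$.

Let $\Delta$ be the probability simplex. Define $d_{\rm gen}$, $d_{\rm set}$ and $d_\Delta$ as the least $d$ such that the elements of $Q_M$ of degree at most $d$, respectively, generate $Q_M$, cut out $V$, and cut out $V\cap\Delta$ in $\Delta$. Then

$$d_\Delta\le d_{\rm set}\le d_{\rm gen}.$$

By (F3), the first two numbers are nondecreasing in $r_1,m,n$. Inhomogeneous constraints on $\Delta$ offer no gain, because they can be homogenized with $\sum\theta_{ijk}$.

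We need two known results. In both, $Z\subset\mathbb C^N$ is an irreducible variety and $\overline Z$ is its closure in $(\mathbb P^1)^N$.

**Huang and Larson 2024, Theorem 2.7 and the sentence following it.** *Let $f_1,\dots,f_p$ be nonzero polynomials that vanish on $Z$ and have degree at most one in each variable. Suppose that a set of coordinates is algebraically independent on $Z$ whenever, for every $i$, it omits some variable of $f_i$. Then the multihomogenizations of the $f_i$ form a universal Gröbner basis of the ideal of $\overline Z$, and every multidegree of $\overline Z$ is $0$ or $1$.*

**Brion 2003, Theorem 1 (special case).** *If every multidegree of $\overline Z$ is $0$ or $1$, then $\overline Z$ is normal, and for $u\in\mathbb N^N$ every section of $\mathcal O(u)$ on $\overline Z$ is the restriction of a polynomial.*

In this situation, the multihomogeneous coordinate ring of $\overline Z$ is the ring of regular functions on the total space of a vector bundle over a normal variety. So that ring is normal.

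## 4 BINARY MODELS AND CIRCUIT DETERMINANTS

In this section $r_1=r_4=2$. Let $Z$ be the variety of matrices $x_{jk}=a_j+b_jt_k$. Then $Q_M$ is the ideal of $\overline Z\subset(\mathbb P^1)^{mn}$, with $x_{jk}=y_{jk}/s_{jk}$.

For a nonempty set $F$ of cells, let $R(F)$ and $K(F)$ be the sets of rows and columns that it meets. Its *excess* is

$$\operatorname{ex}(F)=|F|-2|R(F)|-|K(F)|+2.$$

A set is *sparse* if none of its nonempty subsets has positive excess. A *circuit* is a minimal set that is not sparse.

Let $C$ be a circuit with $\mu$ rows and $\nu$ columns. Sets within one row have excess zero, so $\mu\ge2$. Deleting a cell lowers the excess by at most one, and lowers it only if no row or column disappears. Hence $\operatorname{ex}(C)=1$, and each row and column of $C$ has at least two cells. Deleting a row with exactly two cells does not lower the excess, so each row has at least three. Therefore $|C|\ge\max(3\mu,2\nu)$, and

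$$|C|=2\mu+\nu-1,\qquad \mu+1\le\nu\le2\mu-1.\tag{2}$$

To each cell we attach a linear equation in unknowns $\alpha_j,\beta_j,\tau_k$:

$$s_{jk}\alpha_j+y_{jk}\beta_j-s_{jk}\tau_k=0.\tag{3}$$

A solution is *trivial* if all $\beta_j$ vanish and all $\alpha_j,\tau_k$ are equal. The equations of a circuit $C$ involve $|C|+1$ unknowns. Set one $\tau_k$ to zero, and let $f_C$ be the determinant of the resulting square system. Up to sign, it does not depend on the choice of $k$. It is linear in each cell of $C$, so its degree is $|C|$. Moreover, $f_C(\theta)\neq0$ if and only if the equations of $C$ are linearly independent, that is, have only trivial solutions.

For example, the *wheel* with $\mu\ge2$ rows has columns $0,1,\dots,\mu$. Row $j$ occupies columns $0,j,j+1$, where $\mu+1$ is read as $1$. At $s=1$ its determinant is, up to sign,

$$\prod_{j=1}^{\mu}(x_{jj}-x_{j0})-\prod_{j=1}^{\mu}(x_{j,j+1}-x_{j0}).$$

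For $\mu=2$ this is Garcia's sextic. For $\mu=3$, put mass $1/9$ on each cell of the wheel, with $x_{j0}=0$, $x_{jj}=1/2$ and $x_{j,j+1}=1$. This distribution violates the wheel constraint of degree nine. It satisfies all of Garcia's sextics, since each $2\times3$ block has an empty cell.

**Lemma 1.** *Let $E$ be a set of cells and $J$ a set of rows. Suppose that every nonempty $F\subseteq E$ satisfies*

$$|F|\le|R(F)|+|K(F)|-1+|R(F)\cap J|.$$

*For $s=1$ and generic $y$, the equations of $E$ are linearly independent even after setting $\beta_j=0$ for all $j\notin J$.*

*Proof.* View cells as edges of a bipartite graph, and let $\rho$ be the rank function of its graphic matroid. Summing the hypothesis over the components of $F$ gives $|F|\le\rho(F)+|R(F)\cap J|$. The last term is the rank function of the matroid whose independent sets have at most one cell in each row of $J$ and no other cells.

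The matroid partition theorem (Edmonds and Fulkerson 1965) says that these inequalities, for all $F\subseteq E$, allow $E$ to be split into an independent set of each matroid. Write $E=T\sqcup U$ accordingly, with $T$ a forest. Put $y=0$ on $T$ and $y=1$ on $U$. Each equation of $U$ contains a $\beta_j$ that occurs in no other equation. The equations $\alpha_j-\tau_k=0$ of the forest are independent. Thus independence holds for this $y$, and hence for generic $y$. □

**Theorem 2.** *For the model $(2,m,n,2)$, the determinants $f_C$ form a minimal generating set and a universal Gröbner basis of $Q_M$. The variety $V$ is normal. A circuit with $\mu\le m$ rows and $\nu\le n$ columns exists if and only if $\mu+1\le\nu\le2\mu-1$. In particular, $d_{\rm gen}=D(m,n)$ for $m\ge2$ and $n\ge3$.*

*Proof.* A parametrized table with all $b_j\ne0$ gives the nontrivial solution $\alpha_j=-a_j/b_j$, $\beta_j=1/b_j$, $\tau_k=t_k$. So $f_C\in Q_M$. Every nonempty subset of $C$ has excess at most one, so Lemma 1 with $J=[m]$ shows that $f_C\neq0$.

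Let $E$ be sparse, with $s=1$ and $y$ generic on $E$. For each row $j$, Lemma 1 applies with $J=[m]\setminus\{j\}$. Hence the equations of $E$ have a solution with $\beta_j=1$. A generic linear combination of these solutions has all $\beta_j\neq0$, and then $y_{jk}=(\tau_k-\alpha_j)/\beta_j$ on $E$. Thus the coordinates in $E$ are algebraically independent on $Z$.

In particular, $f_C|_{s=1}$ involves every cell of $C$, and its multihomogenization is $f_C$. The two results quoted in Section 3 now give the Gröbner basis property and normality. The generating set is minimal because the degrees of the $f_C$ in the grading (F1) are pairwise incomparable.

It remains to construct circuits. A set $C$ of excess one is a circuit provided that

1. each of its rows and columns has at least two cells, and
2. every union of some but not all of its rows has excess at most zero.

Indeed, adding a cell in a row that is already met never lowers the excess. In this way, any nonempty proper subset can be enlarged to a union as in (2) of this list, or to $C$ minus one cell, which has excess zero by the first condition.

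Wheels pass this test, because $p<\mu$ rows of a wheel meet at least $p+2$ columns. Next, take any circuit $C$ and a cell $(j,k)\in C$. Replace that cell by $(j,k')$ and $(j,k'')$, where $k',k''$ are new columns. Add a new row $j'$ with cells in columns $k,k',k''$. The result has excess one and satisfies the first condition. Let $F'$ be a union of some but not all of its rows, and let $F$ be the union of the corresponding old rows in $C$.

* If $F'$ uses both or neither of $j,j'$, then $F\ne C$ and $\operatorname{ex}(F')=\operatorname{ex}(F)\le0$.
* If it uses $j'$ but not $j$, then it is a single row or $\operatorname{ex}(F')<\operatorname{ex}(F)\le0$.
* If it uses $j$ but not $j'$, then $\operatorname{ex}(F')\le\operatorname{ex}(F)$. The inequality is strict when $F=C$, because column $k$ is still met.

So we obtain a circuit with one more row and two more columns. Applying this step $\nu-\mu-1$ times to the wheel with $2\mu-\nu+1$ rows realizes every pair $(\mu,\nu)$ allowed by equation (2). The degree $2\mu+\nu-1$ is largest for $\mu=\min(m,n-1)$ and $\nu=\min(n,2\mu-1)$, where it equals $D(m,n)$. □

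For instance, the ideal of $(2,3,4,2)$ has 12 minimal generators of degree six and 24 of degree nine. Although there are exponentially many generators in general, they can all be tested at once. We adapt the recursion of Aho, Sagiv, Szymanski and Ullman (1981) for rooted trees.

**Proposition 3.** *For $r_1=r_4=2$, membership of a rational table in $V$ can be decided in polynomial time.*

*Proof.* Call a pair $(J,K)$ of nonempty sets of rows and columns *rigid* if the equations of $J\times K$, in the unknowns of $J$ and $K$, have only trivial solutions. If $f_C(\theta)\neq0$, then $(R(C),K(C))$ is rigid. Conversely, a rigid pair contains $2|J|+|K|-1$ cells with independent equations. This set has positive excess, so it contains a circuit $C$, and $f_C(\theta)\ne0$. Thus $\theta\in V$ if and only if no pair is rigid.

Start the search at $(J,K)=([m],[n])$. If the current pair is rigid, stop. Otherwise compute a nontrivial solution. Its restriction to a rigid subpair must be trivial. So every rigid subpair lies in one of the pairs

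$$J_c=\{j\in J:\beta_j=0,\ \alpha_j=c\},\qquad K_c=\{k\in K:\tau_k=c\}.$$

Recurse on those with both sets nonempty. They are disjoint, and each is smaller than $(J,K)$. There are at most $m+n$ levels of recursion and at most $m$ pairs at each level. Each pair requires solving one linear system with coefficients from the input table. □

## 5 CONSTRAINTS OF LARGER MODELS

### 5.1 MODELS WITH CONSTRAINTS OF LINEAR DEGREE

On the simplex, extra outcome levels do not raise the degree.

**Proposition 4.** *Let $r_4=2$, $m\ge2$ and $n\ge3$. A distribution $\theta$ lies in $V$ if and only if the cubics vanish and, for all $i_1,\dots,i_m\in[r_1-1]$, every $f_C$ vanishes on the binary table $(s_{jk},\theta_{i_jjk})$. Moreover, $d_\Delta=D(m,n)$. If all $s_{jk}>0$, the equations of degrees three and six already imply that $\theta$ belongs to the model.*

*Proof.* Necessity follows from (1) and (F2). For sufficiency, note that a cell of a distribution with $s_{jk}=0$ is zero. The cubics say that the remaining points $x_{jk}=y_{jk}/s_{jk}$ of row $j$ lie on an affine line. Choose a coordinate $i_j$ that is not constant on this line. All other coordinates are affine functions of it there. Hence $\theta$ is the image of the corresponding binary table under maps as in (F2). That table lies in its variety by Theorem 2, so $\theta\in V$.

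For the lower bound we may take $r_1=2$. Choose a circuit $C$ of size $D(m,n)$ and a distribution supported on $C$ with $f_C\neq0$. A multihomogeneous element of $Q_M$ that is nonzero there involves only cells of $C$. It involves all of them, since proper subsets of $C$ are algebraically independent. So its degree is at least $|C|$.

Finally, let all $s_{jk}>0$. The cubics and sextics say that any two of the vectors $(\theta_{ijk}/s_{jk})_k$, $i<r_1$, are dependent modulo constant vectors. Hence $x_{jk}=a_j+b_jt_k$ for a real vector $t$, which we can choose with minimum $0$ and maximum $1$. Then $a_j$ and $a_j+b_j$ occur among the conditional distributions $x_{jk}$, so the parameters come from probabilities. □

### 5.2 MODELS WITH SEXTIC AND OCTIC CONSTRAINTS

Off the simplex, a third outcome level brings in projective geometry. Let $(r_1,r_4)=(3,2)$, so that $y_{jk}\in\mathbb C^2$. In a general parametrized table, the points $[y_{jk}]\in\mathbb P^1$ of row $j$ are the images of the $t_k$ under a Möbius transformation. Conversely, for any scalars $\lambda_{jk}$ and any $g_j\in GL_2$, the table

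$$s_{jk}=0,\qquad y_{jk}=\lambda_{jk}\,g_j(1,t_k)^T\tag{4}$$

lies in $V$. It is the limit of (1) with $s=\varepsilon\lambda$ and $(a_j\ b_j)=g_j/\varepsilon$ as $\varepsilon\to0$.

Write $[v,v']=\det(v,v')$. Two quadruples of vectors in $\mathbb C^2$ with the same cross-ratio satisfy the octic

$$G=[v_1,v_2][v_3,v_4][v_1',v_3'][v_2',v_4']-[v_1,v_3][v_2,v_4][v_1',v_2'][v_3',v_4'].$$

**Theorem 5.** *Let $r_4=2$. The ideal $Q_M$ is generated in degree at most six if and only if $m=1$, or $n\le3$, or $r_1=m=2$. In all other cases $d_{\rm set}\ge8$. If $m=2$, the ideal is generated in degree at most eight.*

*Proof.* For $m\ge3$ and $n\ge4$, Proposition 4 gives $d_{\rm set}\ge9$. For $(3,2,4,2)$, take a generic table with $s=0$. It violates $G$, so it is not in $V$. Any seven of its cells can be completed to a table (4). A multihomogeneous constraint of degree less than eight omits a cell, so it vanishes on our table. By monotonicity, this proves all the lower bounds. The case $r_1=m=2$ follows from Theorem 2.

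For the remaining upper bounds, assume $m\le2$ or $n\le3$. We add a column $0$. Let $Y$ be the closure of the arrays $v_{jk}=\lambda_{jk}g_jp_k$, where $0\le k\le n$, $g_j\in GL_2$ and $p_k\in\mathbb C^2$.

The octics $G$ of the $2\times4$ blocks generate the ideal $I_Y$. To see this, consider a set of cells containing no such block. If $n\le3$, at most one of its rows has four cells. If $m=2$, its rows share at most three columns. Since Möbius transformations act transitively on triples of distinct points, generic values on these cells extend to a point of $Y$. This is also clear for $m=1$. So the criterion of Huang and Larson applies. (For $m=2$, this description of $I_Y$ is a case of Alstad, Duff and Katzman 2026, Theorem 2.5.)

Adjoin vectors $\ell_{ij}\in\mathbb C^2$ of indeterminates for $i<r_1$, and let $S=\mathbb C[v,\ell]$. Define $\psi:\mathbb C[\theta]\to S$ by

$$s_{jk}\mapsto[v_{j0},v_{jk}],\qquad\theta_{ijk}\mapsto[\ell_{ij},v_{jk}].$$

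At a general point of $Y$ we may take $p_0=(0,-1)$ and $p_k=(1,t_k)$. Then $s_{jk}=\lambda_{j0}\lambda_{jk}\det g_j$, and $\theta_{ijk}/s_{jk}$ is an affine function of $t_k$ that can be chosen freely for each $i,j$. This is (1), so $Q_M=\psi^{-1}(I_YS)$.

Let $SL_2^m$ act row by row. In row $j$, give weight $1$ to $v_{j0}$ and the $\ell_{ij}$, and weight $-1$ to $v_{j1},\dots,v_{jn}$. We use three consequences of the fundamental theorems of invariant theory (Weyl 1939). Brackets of vectors in the same row generate the invariants. The invariants of weight zero in every row form the image of $\psi$. The kernel of $\psi$ is generated by the cubics.

Let $f\in Q_M$ and write $\psi(f)=\sum_G GH_G$. In each of its two rows, $G$ has weight $-2$ if it uses column $0$, and weight $-4$ otherwise. After averaging over $SL_2^m$ and taking weight components, we may assume that $H_G$ is invariant and has the opposite weights.

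Expand $H_G$ in products of brackets. Brackets have weight $2$, $0$ or $-2$. So each product has a factor $B$ consisting of one, or respectively two, brackets of weight $2$ from each of the two rows. The product $GB$ has weight zero and lies in $I_YS$. It is therefore the image of an element of $Q_M$ of degree six, or respectively eight. The cofactor of $B$ also has weight zero, so it lies in the image of $\psi$.

Thus these sextics and octics, together with the cubics, generate $Q_M$. If $m=1$ there are no blocks, and if $n\le3$ every block uses column $0$. In these cases no octics occur. □

### 5.3 MODELS WITH CONSTRAINTS OF EXPONENTIAL DEGREE

**Theorem 6.** *Fix $(r_1,r_4)\neq(2,2)$, and put $q=\lfloor(\min(m,n)-r_4-2)/3\rfloor$.*

(i) *If $q\ge1$, then $d_{\rm set}\ge2^q$. If also $r_4\ge3$, then $d_\Delta\ge2^q$.*

(ii) *If $q\ge2$, then $V$ is not normal.*

(iii) *With $m,n$ part of the input, deciding whether a rational table lies in $V$ is NP-hard. If $r_4\ge3$, this holds already for probability distributions.*

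The proof uses a line that meets $V$ exactly at the signed sums of given integers. Below, a *sequence* consists of parametrized tables whose parameters lie in a suitable dense Zariski open set. In particular, all $s_{jk}$ are nonzero. Every point of $V$ is the limit of a sequence.

**Lemma 7.** *Let $(r_1,r_4)=(3,2)$, or let $r_1=2$ and $r_4\ge3$. From positive integers $w_1,\dots,w_q$ one can construct, in polynomial time, a rational affine line of tables $\theta(z)$ with at most $3q+r_4+2$ rows and columns. There are rational functions $u=(u_1,\dots,u_q)$ on $V$ such that:*

(A) *For each $\sigma\in\{\pm1\}^q$, some sequence converges to $\theta(\sigma\cdot w)$ with $u\to\sigma$.*

(B) *Every sequence converging to $\theta(z)$ has a subsequence on which $u\to\sigma$, for some $\sigma\in\{\pm1\}^q$ with $\sigma\cdot w=z$.*

*If $r_4\ge3$, we can also arrange that $\theta(0)\in\Delta$.*

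*Proof.* Put $W_i=1+w_1+\dots+w_i$.

**The case $(r_1,r_4)=(3,2)$.** Name the columns $\infty,0,2,\frac12$ and $u_i,u_i',c_i$ for $i\in[q]$. Let $c_0$ denote column $0$. Set $s=0$ everywhere. A cell with value $x$ has $y=(1,x)$, or $y=(0,1)$ if $x=\infty$. Unlisted cells are zero. The first row below occurs once, and each of the others occurs once for every $i$.

| Columns | Values |
|---|---|
| $\infty,\ 0,\ 2,\ \frac12,\ c_q$ | $\infty,\ 0,\ 2,\ \frac12,\ z/W_q$ |
| $\infty,\ 0,\ u_i,\ u_i'$ | $\infty,\ 0,\ 1,\ -1$ |
| $2,\ \frac12,\ u_i,\ u_i'$ | $\infty,\ 0,\ 1,\ -1$ |
| $\infty,\ c_{i-1},\ u_i,\ c_i$ | $\infty,\ 0,\ 1,\ w_i/W_i$ |

Given a general parametrized table, take the points $[y_{1k}]$ in all columns of its first row. Apply the Möbius transformation that puts the points of columns $\infty,0,2$ at $\infty,0,2$. Denote the resulting points of the columns $u_i,u_i',c_i$ by the same letters. They are rational functions on $V$. Every row of the table is projectively equivalent to this configuration.

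For (B), pass to a subsequence on which the configuration converges in $(\mathbb P^1)^n$. In each row, the first three prescribed values are distinct. So the cross-ratio of these three columns and any further listed column converges to the prescribed one. The corresponding equations, written homogeneously without denominators, hold in the limit.

The first row places column $\frac12$ at $\frac12$ and gives $c_q=z/W_q$. The next two rows give the bihomogeneous forms of

$$u_i+u_i'=0,\qquad 2u_iu_i'-\tfrac52(u_i+u_i')+2=0.$$

These have no common solution with a coordinate at infinity. Hence $u_i=-u_i'=\sigma_i\in\{\pm1\}$. Suppose inductively that $|c_{i-1}|<1$. Then $\infty,c_{i-1},u_i$ are distinct, and the last row gives $W_ic_i=W_{i-1}c_{i-1}+w_i\sigma_i$. Thus

$$W_ic_i=\sigma_1w_1+\dots+\sigma_iw_i,$$

and $|c_i|<1$. For $i=q$ we obtain $z=\sigma\cdot w$.

For (A), define the configuration by these formulas. In each row its first three points are distinct and its cross-ratios are the prescribed ones. After a common Möbius transformation that moves all points off infinity, $\theta(\sigma\cdot w)$ therefore has the form (4). Use the limit given there, with the parameters slightly perturbed to make them general.

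**The case $(r_1,r_4)=(2,3)$.** For $r_1=2$ and $r_4=r$, the matrices $x=(a_j+b_jt_k)$ are exactly those that have rank at most $r$ after a row of ones is appended. Call this set $Z_r$. A partially specified matrix defines a table with $(s,y)=(1,x_{jk})$ in the specified cells and zero elsewhere. If a sequence converges to this table, its matrices $y/s$ lie in $Z_r$ and converge in the specified cells.

Name the columns $o,e_1,e_2$ and $p_i,p_i',c_i$, and put $c_0=e_1$. There are two rows $\xi,\eta$, and three more rows for each $i$.

| Row | Columns | Values |
|---|---|---|
| $\xi$ | $o,\ e_1,\ e_2$, every $p_i$, every $c_i$ | $0,\ 1,\ 0,\ 1,\ W_i$ |
| $\eta$ | $o,\ e_1,\ e_2$, every $p_i'$, $c_q$ | $0,\ 0,\ 1,\ 1,\ z$ |
| $A_i$ | $o,\ p_i,\ p_i',\ e_1$ | $0,\ 0,\ 0,\ 1$ |
| $B_i$ | $e_1,\ e_2,\ p_i,\ p_i'$ | $0,\ 0,\ 1,\ 1$ |
| $C_i$ | $o,\ p_i,\ c_{i-1},\ c_i$ | $0,\ 0,\ 1,\ 1$ |

Identify column $k$ with the point $(\xi_k,\eta_k)\in\mathbb C^2$. Let $u_i$ be the second coordinate of $p_i$, and $u_i'$ the first coordinate of $p_i'$.

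For (A), take $p_i=(1,\sigma_i)$, $p_i'=(\sigma_i,1)$ and $c_i=c_{i-1}+w_ip_i$. Fill the rows $A_i,B_i,C_i$ with the affine functions $\xi-\sigma_i\eta$, $\sigma_i(\xi+\eta-1)$ and a suitable multiple of $\xi-\sigma_i\eta$. The multiple exists because $|\eta|<\xi$ at $c_{i-1}$. This is a completion in $Z_3$ with $u=\sigma$. Let $s$ tend to zero in the unspecified cells, and perturb slightly as before.

For (B), the rows $\mathbf 1,\xi,\eta$ are eventually independent, so every row is an affine function of $(\xi,\eta)$. We use the following observation. If a row has different specified values at two bounded points, then its gradient stays away from zero. Along a subsequence, the normalized gradient $\gamma$ converges to a nonzero vector, and $\gamma\cdot(k-k')\to0$ for any two points $k,k'$ with equal specified values.

For row $A_i$ this gives $\gamma\cdot p_i\to0$ and $\gamma\cdot p_i'\to0$. One coordinate of $\lim\gamma$ is nonzero, so at least one of $u_i,u_i'$ is bounded. The observation therefore applies to $B_i$. There the limiting gradient annihilates $e_1-e_2$, so it is proportional to $(1,1)$. The equal values at $p_i,p_i'$ now show that both $u_i$ and $u_i'$ are bounded, and that they have a common limit $\sigma_i$ along a subsequence. By row $A_i$, the vectors $(1,\sigma_i)$ and $(\sigma_i,1)$ are parallel. Hence $\sigma_i=\pm1$.

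Suppose inductively that $c_{i-1}$ converges. The observation applies to $C_i$, whose limiting gradient is proportional to $(1,-\sigma_i)$. The first coordinate of $c_i-c_{i-1}$ tends to $w_i$, so the second tends to $\sigma_iw_i$. Summing over $i$ gives $z=\sigma\cdot w$.

**The case $r_1=2$, $r_4>3$.** To pass from $r$ to $r+1$ hidden states, add a fully specified row and column, both labeled $*$, with $x_{**}=1$ and all other entries zero. Consider the rational map

$$\pi(x)_{jk}=\frac{x_{jk}x_{**}-x_{j*}x_{*k}}{x_{**}-x_{*k}}.$$

It is obtained by appending the row of ones, taking the Schur complement of $x_{**}$, and rescaling the columns to restore the row of ones. So it sends $Z_{r+1}$ to $Z_r$. It preserves the limits of the old specified entries, so (B) holds for $u\circ\pi$. Bordering a completion in $Z_r$ gives a completion in $Z_{r+1}$, which $\pi$ maps back to it. This gives (A).

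Finally, for $r_4\ge3$ and $z=0$, all specified entries lie in $[0,W_q]$. Divide $y$ by $W_q$, and then divide the table by the number of specified cells. This linear automorphism of $V$ moves $\theta(0)$ into $\Delta$. □

*Proof of Theorem 6.* By (F3), it suffices to treat the tables of Lemma 7. For (ii), this reduction uses that the coordinate ring of the smaller variety is a retract of that of the larger, and that retracts of normal domains are normal. By the lemma, $\theta(z)\in V$ if and only if $z=\pm w_1\pm\dots\pm w_q$ for some choice of signs.

For (i), take $w_i=2^{i-1}$. The signed sums are $2^q$ distinct odd integers. An element of $Q_M$ of degree less than $2^q$ therefore vanishes on the whole line, including the point $\theta(0)\notin V$.

For (ii), take $w=(1,1)$. By (B), the rational function $u_1$ is bounded near $\theta(0)$ on a dense Zariski open subset of $V$. If $V$ were normal, $u_1$ would be regular at $\theta(0)$. But by (A) it has both limits $1$ and $-1$ there.

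For (iii), $\theta(0)\in V$ if and only if the $w_i$ can be split into two parts of equal sum. This is the NP-complete problem PARTITION (Karp 1972). □

The exponent in (i) is optimal up to a logarithmic factor when $m=n$.

**Proposition 8.** *Let $N=r_4(r_1-1)m+(r_4-1)n$. Then $d_{\rm set}\le mn(2mn)^N$.*

*Proof.* Let $\theta\notin V$. For each nonzero cell $e$ of $\theta$, choose a linear form $h_e$ that equals $1$ on that cell. Put $v_{jk}=(1,a_j+b_jt_k)$. Map the $N$ parameters $(a,b,t)$ to the table with entries $v_e/h_e(v_e)$ in these cells and zero elsewhere. The closure of the image lies in $V$, so it misses $\theta$.

Over a common denominator, this map is given by polynomials of degree at most $2mn$. By Bézout's inequality, the closure has degree at most $(2mn)^N$. An irreducible affine variety is cut out by polynomials of degree at most its own degree (Heintz 1983). Choose one that is nonzero at $\theta$, restrict it to the chosen cells, and homogenize it in each of them with $h_e$. The result lies in $Q_M$, is nonzero at $\theta$, and has degree at most $mn(2mn)^N$. □

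Thus, for $m=n\ge3$, the degree $d_{\rm set}$ equals $3n-3$ when $r_1=r_4=2$. For every other fixed pair and large $n$, it lies between $2^{n/3-O(1)}$ and $2^{O(n\log n)}$. We do not know whether the logarithm can be removed.
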